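# Cube-Root Collapse in Convolutional Networks: A Unified Depth–Angle Law for Heterogeneous Inputs and Zero Padding

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep ReLU networks map different inputs to nearly parallel features at initialization. In a wide fully connected network of depth $L$, the angle is asymptotic to $3\pi/L$. Existing theory transfers this rate to convolutional networks (CNNs) with circular padding, assuming spatially homogeneous inputs or a fixed image size. We remove these restrictions and find a different law. The angle equals an explicit constant times $|\zeta_L-\zeta_L'|^{2/3}$, up to $O(L^{-1/2}\log L)$, where $\zeta_L,\zeta'_L$ are the logarithmic gradients of the two heat-smoothed input energies. The worst-case rate is exactly $L^{-1/3}$, and it persists with a number of channels nearly linear in $L$. For independent random pixels in dimension $d$, the rate is $L^{-\min\{(d+2)/6,\,1\}}$. With zero padding on an image of side $N$, the angle between distinct pixels never vanishes. For kernels of side 3 it has order $N^{-2/3}$ between well-separated interior pixels, and the resulting positional code converges to a fractional Brownian field of Hurst index $2/3$.

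## 1 Introduction

A randomly initialized ReLU network distinguishes its inputs less well with every layer. In wide multilayer perceptrons (MLPs), the angle between two feature vectors obeys a scalar recursion and decays like $3\pi/L$. A CNN has one angle per pixel, and each convolution mixes these angles with weights that depend on the local activation energy. That energy varies across an image, and zero padding depletes it near the border. We ask how fast angles collapse in this heterogeneous setting.

**An arithmetic–geometric gap.** Arithmetic and geometric means also appear in the AM-$\mu$P analysis of learning rates by Zhang et al. (2025). They observe that uniform coverage of pixels by a kernel cancels the fan-in normalization, so arithmetic means of second moments pass unchanged through a layer. They also stress that arithmetic means are consistent under merging, while geometric means are not.

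A cosine is normalized by the *geometric* mean of two energies $a$ and $b$. If $P$ denotes averaging over the kernel, a convolution therefore lowers the cosine by approximately
$$h=1-\frac{P\sqrt{ab}}{\sqrt{Pa\cdot Pb}}\ \ge 0 .$$
A ReLU raises it by approximately $\theta^3/(3\pi)$. This suggests the balance $\theta^3\approx3\pi h$, which we prove with error bounds.

**Main results.**

| Setting | Size of the angle | Result |
|---|---|---|
| Worst case over inputs with energy bounded above and below | $L^{-1/3}$ | Theorem 1 |
| Independent pixels, $d=1,2,3$ | $L^{-1/2},\ L^{-2/3},\ L^{-5/6}$ | Theorem 2 |
| Independent pixels, $d\ge4$ | $L^{-1}$ | Theorem 2 |
| Zero padding, well-separated interior pixels, $L=\infty$ | $N^{-2/3}$ | Theorem 4 |

**Implications.** On large sequences, images and volumes, the MLP exponent does not describe CNNs. The neural tangent kernel (NTK) changes as well: for independent pixels with $d\le3$, its normalized off-diagonal entries tend to $0$, whereas the MLP limit is $1/4$.

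**Contributions.**

- **A pointwise depth–angle law** that is uniform over inputs, pixels and image sizes.
- **Exact exponents in every dimension** for independent pixels, with explicit limit laws for $d\ne4$.
- **Finite-width corrections** of size $O(C^{-1/3}\log L)$ for $C$ channels.
- **The infinite-depth correlation kernel under zero padding**, together with its scaling limit.

**Organization.** Section 2 reviews earlier work. Section 3 defines the model and states the theorems, and Section 4 evaluates them in two examples. All proofs are in the appendices.

## 2 Related Work

### 2.1 Depth Degeneracy in MLPs

The scalar recursion is the arc-cosine kernel of Cho and Saul (2009). Its $1/L$ rate appears in Hayou et al. (2019a), and the NTK limit $1/4$ in Hayou et al. (2019b). Jakub and Nica (2024) and Li and Nica (2024) refine the angle dynamics at finite width. Both study fully connected layers, and Jakub and Nica leave other architectures to future work.

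### 2.2 Signal Propagation in CNNs

Xiao et al. (2018, 2020) use circular padding and expand around a spatially uniform fixed point. At fixed image size and large depth, they recover the MLP behavior. Hayou et al. (2019b) obtain exact edge-of-chaos rates for periodic CNNs under their Assumption 1, which requires the first-layer covariance to be independent of pixel positions. In that case $h=0$.

The closest work on heterogeneous inputs is Nachum et al. (2022). They show that the contraction caused by one ReLU convolutional layer depends on the type of input. We determine the cumulative effect of many layers. Tamai et al. (2023) give numerical evidence of directed-percolation scaling in finite-channel CNNs. The effect studied here is different and is already present with infinitely many channels.

### 2.3 Zero Padding and Position

Islam et al. (2020) and Xu et al. (2021) show that zero padding gives CNNs access to position. Nichani et al. (2020) compute the infinite-depth kernel of a zero-padded *linear* CNN through its principal eigenvector, and they study nonlinear networks experimentally. Theorem 4 uses the same eigenvector to find the ReLU correlation kernel.

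### 2.4 Layerwise Invariance and Mean Budgets

From Zhang et al. (2025) we take the coverage argument and its use as a layerwise conditional expectation identity (Appendix D). The mean budget of Appendix C loosely resembles theirs. The martingale property of activation lengths goes back to Hanin and Rolnick (2018). Neither paper studies angles, and we derive the identities we need directly.

## 3 Methods

### 3.1 Structural Assumptions

Fix $d,s\ge1$. The kernel is $\mathcal K=\{-s,\dots,s\}^d$, with cardinality $k$ and per-axis variance $v=s(s+1)/3$. Define
$$(Pf)(y)=\frac1k\sum_{\Delta\in\mathcal K}f(y+\Delta),\qquad (D_if)(y)=f(y+\mathbf e_i)-f(y),\qquad D=(D_1,\dots,D_d).$$
An input is a map $x:\mathbb Z^d\to\mathbb R^{C_0}$, and its *energy* at $y$ is $|x_y|^2/C_0$. With $\sigma(t)=\max(t,0)$ and $C$ hidden channels, the network is
$$z^{(1)}_{j,y}=\sum_{i,\Delta}W^{(1)}_{j,i,\Delta}\,x_{i,y+\Delta},\qquad z^{(n+1)}_{j,y}=\sum_{i,\Delta}W^{(n+1)}_{j,i,\Delta}\,\sigma\big(z^{(n)}_{i,y+\Delta}\big).$$
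The weights are independent centered Gaussians. Their variance is $1/(kC_0)$ in the first layer and $2/(kC)$ afterwards.

Circular padding at any image size is the case of periodic inputs. The model also covers every unit whose receptive field avoids the border of a finite image. Zero padding is treated in Subsection 3.5.

Constants $K,c>0$ may change between lines. They depend only on $d$, $s$ and the fixed parameters of each statement.

### 3.2 Preliminaries: The Gap Identity

Fix inputs $x,x'$ and pixels $p,p'$. Set
$$a_0(y)=\frac{|x_{p+y}|^2}{C_0},\qquad b_0(y)=\frac{|x'_{p'+y}|^2}{C_0},\qquad \Sigma_0(y)=\frac{\langle x_{p+y},x'_{p'+y}\rangle}{C_0}.$$
As $C\to\infty$, the pair $\big(z^{(n)}_{j,p+y}(x),z^{(n)}_{j,p'+y}(x')\big)$ converges to a centered Gaussian vector (Novak et al., 2019). Write its variances as $a_n(y),b_n(y)$ and its covariance as $\Sigma_n=r_n\cos\theta_n$, where $r_n=\sqrt{a_nb_n}$. Then $\Sigma_1=P\Sigma_0$ and, for $n\ge1$,
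$$a_n=P^na_0,\quad b_n=P^nb_0,\quad \Sigma_{n+1}=P[r_nJ(\theta_n)],\quad J(\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}.\tag{1}$$
We abbreviate $\theta_L=\theta_L(0)$.

Put $u_n=1-\cos\theta_n$ and define $g:[0,2]\to[0,1]$ by $g(1-\cos\theta)=1-J(\theta)$. At a layer $n$ and site $y$, let
$$\alpha_\Delta=\frac{a_n(y+\Delta)}{Pa_n(y)},\qquad \alpha'_\Delta=\frac{b_n(y+\Delta)}{Pb_n(y)}.$$
Both have arithmetic mean $1$ over $\mathcal K$. Dividing the covariance recursion by $r_{n+1}$ gives the exact identity
$$u_{n+1}(y)=h_n(y)+\sum_\Delta m_n(y,\Delta)\,g\big(u_n(y+\Delta)\big),\tag{2}$$
where
$$m_n(y,\Delta)=\frac{\sqrt{\alpha_\Delta\alpha'_\Delta}}{k},\qquad h_n(y)=1-\sum_\Delta m_n(y,\Delta)=\frac1{2k}\sum_\Delta\Big(\sqrt{\alpha_\Delta}-\sqrt{\alpha'_\Delta}\Big)^2.\tag{3}$$
Thus the gap $h_n$ is a squared Hellinger distance between two local energy profiles. Finally, define the *scores* and the constant
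$$\zeta_L=\frac{Da_L(0)}{a_L(0)},\qquad \zeta'_L=\frac{Db_L(0)}{b_L(0)},\qquad \kappa=\Big(\frac{3\pi v}{8}\Big)^{1/3}.$$

### 3.3 Extension to Heterogeneous Inputs

**Theorem 1 (Cube-root law).** *Suppose all energies of $x$ and $x'$ lie in $[A^{-1},A]$, where $A>1$. For all $p,p'$ and $L\ge2$,*
$$\Big|\theta_L-\kappa\,|\zeta_L-\zeta_L'|^{2/3}\Big|\le K\,L^{-1/2}\log L,\qquad K=K(A,d,s).$$
*The supremum of $\theta_L$ over such inputs has order exactly $L^{-1/3}$.*

*Implication.* The leading term depends on the inputs only through their smoothed energies. On a torus of fixed side $N$, the scores decay exponentially on the depth scale $N^2$. This is why the term is absent when $L\to\infty$ at fixed image size.

**Theorem 2 (Dimension-dependent exponents).** *Let all pixels of $x$ and $x'$ be i.i.d. Suppose their energy is almost surely positive, has all moments, and has mean $\mu$ and variance $\nu^2\mu^2>0$. As $L\to\infty$:*

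*(a) If $d\le3$, then*
$$L^{1+d/2}\,\theta_L^3\ \Longrightarrow\ \frac{3\pi\nu^2}{8(4\pi v)^{d/2}}\;\chi^2_d ,$$
*where $\chi_d^2$ is chi-squared with $d$ degrees of freedom.*

*(b) If $d=4$, then $L\theta_L$ is tight and is at least $3\pi-o(1)$ with probability tending to one.*

*(c) If $d\ge5$, then $L\theta_L\to3\pi$ in probability.*

The pixelwise convolutional NTK (Arora et al., 2019) is defined by
$$\Theta_1=\Sigma_1,\qquad \Theta_{n+1}=\Sigma_{n+1}+P\big[(1-\theta_n/\pi)\Theta_n\big].\tag{4}$$
For identical input–pixel pairs it equals $La_L$ at depth $L$. Its normalized value is therefore $\Theta_L/(Lr_L)$.

**Corollary (Vanishing NTK correlation).** *In the setting of Theorem 2(a), $\theta_L\Theta_L(0)/r_L(0)\to\pi$ in probability. Hence the normalized NTK has order $L^{-(4-d)/6}$ in probability.*

Theorem 1 is proved in Appendix B. Theorem 2 and the corollary are proved in Appendix C.

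### 3.4 Extension to Finite Width

Let $\hat\theta_L$ be the angle between the feature vectors $\sigma(z^{(L)}_{\cdot,p}(x))$ and $\sigma(z^{(L)}_{\cdot,p'}(x'))$ in $\mathbb R^C$.

**Theorem 3 (Finite-width corrections).** *Take inputs as in Theorem 1, $L\ge L_0(A,d,s)$ and $C\ge L\log^3L$. With probability at least $1-1/L$ over the weights,*
$$\Big|\hat\theta_L-\kappa\,|\zeta_L-\zeta'_L|^{2/3}\Big|\le K\big(L^{-1/2}+C^{-1/3}\big)\log L .$$
*Moreover, Theorem 2(a) holds for $\hat\theta_L$ if the energies lie in $[A^{-1},A]$ and $C\ge L^{1+d/2}\log^4L$.*

*Implication.* The $L^{-1/3}$ law holds in finite networks once $C/(L\log^3L)\to\infty$, at every image size. See Appendix D for the proof.

### 3.5 Extension to Zero Padding

Now let inputs and all layers be supported on $\Lambda=\{1,\dots,N\}^d$ and set to zero outside it. We again take infinitely many channels. The function $\cot$ acts coordinatewise.

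**Theorem 4 (The infinite-depth positional code).** *Let $x,x'$ be arbitrary nonzero inputs on $\Lambda$.*

*(a) For all $p,p'\in\Lambda$, the limit $\theta_\infty(p,p')=\lim_L\theta_L$ exists and does not depend on the inputs. It is positive if and only if $p\neq p'$.*

*(b) Let $s=1$, $N\ge3$, $\varpi=\pi/(N+1)$ and $\delta>0$. There is $K_0=K_0(d)$ such that, for $K_0N^2\log N\le L\le\infty$ and $p,p'\in[\delta N,(1-\delta)N]^d$,*
$$\theta_L=\frac{\pi}{4^{1/3}}\,\frac{|\cot(\varpi p)-\cot(\varpi p')|^{2/3}}{(N+1)^{2/3}}+O_{\delta,d}\Big(\frac{\log N}{N}\Big).$$

*(c) Let $s=1$ and $L=L(N)\ge K_0N^2\log N$. For $\xi\in(0,1)^d$, let $X_N(\xi)$ be one channel of $z^{(L)}(x)$ at pixel $\lceil N\xi\rceil$, divided by its standard deviation. Put $\xi_0=(\frac12,\dots,\frac12)$. As $N\to\infty$, in finite-dimensional distributions,*
$$N^{2/3}\big(X_N(\xi)-X_N(\xi_0)\big)\ \Longrightarrow\ \frac{\pi}{4^{1/3}}\,B(\cot\pi\xi).$$
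*Here $B$ is the centered Gaussian field on $\mathbb R^d$ with $B(0)=0$ and $\mathbb E(B(t)-B(t'))^2=|t-t'|^{4/3}$.*

*Implication.* The correlations of a very deep zero-padded CNN forget the input but separate every pair of positions. See Appendix E for the proof.

## 4 Examples

Both examples are analytic. We report no numerical experiments.

**A single edge.** Let $x'$ have constant energy. Let $x$ have energy $a_-$ on $\{y_1\le0\}$ and $a_+\ne a_-$ elsewhere, and put $\varrho=|a_+-a_-|/(a_++a_-)$. At the edge, Appendix B gives
$$\theta_L\sim\Big(\frac{3\varrho^2}{4L}\Big)^{1/3}\tag{5}$$
for every kernel size and dimension. The right side exceeds $3\pi/L$ once $L>6\pi^{3/2}/\varrho\approx33/\varrho$.

**White noise.** For $d=2$ and $3\times3$ kernels, $L^2\theta_L^3\Rightarrow\frac{9}{64}\nu^2\chi_2^2$. The prefactor is small. Comparing the mean of this limit with the MLP law suggests a crossover near depth $3000/\nu^2$.

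## 5 Conclusion

In a deep ReLU CNN, the angle is set by a balance between ReLU contraction and the arithmetic–geometric gap created by each convolution. This balance gives the worst-case exponent $1/3$, the exponent $(d+2)/6$ for independent pixels below dimension four, and the $N^{-2/3}$ positional code under zero padding.

**Outlook.** In dimension four we determine the order of the angle but not its limit law. The explicit positional code is proved for kernels of side 3. Biases, strides and training are not treated.

## Appendix A: Proof of the Local Balance

Differentiation gives $g'(1-\cos\theta)=1-\theta/\pi$. Extend $g$ by $1$ on $[2,\infty)$. Then $g$ is concave, nondecreasing and 1-Lipschitz, with $g(0)=0$ and $g(u)<u$ for $u>0$. Concavity gives $g(u)\ge u/2$ on $[0,2]$ and
$$|g(u)-g(u')|\le g(|u-u'|).\tag{6}$$
Let $F_h(u)=h+(1-h)g(u)$ for $h\in[0,1]$. This is nondecreasing in both $h$ and $u$. Superscripts on $g$ and $F_h$ denote iteration.

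**Lemma 1 (Scalar dynamics).**

*(a) Uniformly in $u\in(0,2]$,*
$$(2g^n(u))^{-1/2}=(2u)^{-1/2}+\frac n{3\pi}+o(n).$$
*In particular, $g^n(2)\sim9\pi^2/(2n^2)$.*

*(b) For $h\in[0,1]$, $u\in[0,2]$ and $T\ge1$,*
$$\Big|\sqrt{2F_h^T(u)}-(3\pi h)^{1/3}\Big|\le K(h+1/T).$$

*Proof.* Part (a) is the known MLP rate. Write $u=1-\cos\theta$ and $t=\sqrt{2u}$. Then
$$u-g(u)=\frac{\sin\theta-\theta\cos\theta}{\pi}=\frac{t^3}{3\pi}+O(t^5),$$
so $(2g(u))^{-1/2}=1/t+1/(3\pi)+O(t)$. Sum this along the iterates, using $g^j(u)\le g^j(2)\to0$.

For (b), $F_h$ has the fixed point $u_*=1-\cos\theta_*$, where $\theta_*\in[0,\pi/2]$ solves
$$\tan\theta_*-\theta_*=\frac{\pi h}{1-h}.$$
Hence $\sqrt{2u_*}=(3\pi h)^{1/3}+O(h)$. By (6), $|F_h^T(u)-u_*|\le g^T(2)\le K/T^2$. Taking square roots proves the claim. ∎

The next lemma is a barrier argument, localized by a random-walk exit estimate. Only Theorem 3 needs $\varepsilon>0$.

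**Lemma 2 (Local balance).** *Let $M\ge1$, let $T\ge3$ be an integer, and put*
$$R=\sqrt T\log T,\qquad Q=\{(n,y):L-T\le n<L,\ |y|_\infty\le R\}.$$
*Suppose arrays $u_n(y)\in[0,2]$ and $\tilde u_n(y)$ satisfy*
$$u_{n+1}(y)=h_n(y)+\sum_\Delta m_n(y,\Delta)\,\tilde u_n(y+\Delta)\quad\text{on }Q,$$
*with $m_n\ge0$ and $h_n=1-\sum_\Delta m_n\ge0$. Assume that for all $(n,y)\in Q$ and $\Delta\in\mathcal K$:*

1. *$|k\,m_n(y,\Delta)-1|\le MT^{-1/2}$;*
2. *$|\sqrt{h_n(y)}-\sqrt{\bar h}|\le\omega$, for constants $\bar h\in[0,1]$ and $\omega\ge0$;*
3. *$e^{-\varepsilon}g(u_n)\le\tilde u_n\le e^{\varepsilon}g(u_n)$ at $y+\Delta$, where $0\le\varepsilon\le MT^{-3/2}$.*

*Then*
$$\big|\arccos(1-u_L(0))-(3\pi\bar h)^{1/3}\big|\le K_M\big(T^{-1}+\omega^{2/3}+\bar h^{2/3}\big).$$

*Proof.* We may assume that $T$ is large and $\omega\le1$.

*Barriers.* Put $h_-=(\sqrt{\bar h}-\omega)_+^2$ and $h_+=\min\{1,(\sqrt{\bar h}+\omega)^2\}$. For $n=L-T+j$, define
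$$U_n^-=e^{-j\varepsilon}F^j_{h_-}(0),\qquad U_n^+=e^{j\varepsilon}F^j_{h_+}(2).$$
Concavity gives $g(\lambda u)\le\lambda g(u)$ for $\lambda\ge1$, and the reverse inequality for $0\le\lambda\le1$. So for every $h\in[h_-,h_+]$,
$$h+(1-h)e^{\varepsilon}g(U_n^+)\le U^+_{n+1},\qquad h+(1-h)e^{-\varepsilon}g(U_n^-)\ge U^-_{n+1}.$$
Let $\Gamma_n(y)$ be the distance from $u_n(y)$ to $[U_n^-,U_n^+]$. Then $\Gamma_{L-T}=0$ and $\Gamma_n\le2$. Since $g$ is nondecreasing and 1-Lipschitz,
$$\Gamma_{n+1}(y)\le e^\varepsilon\sum_\Delta m_n(y,\Delta)\,\Gamma_n(y+\Delta)\quad\text{on }Q.\tag{7}$$

*Localization.* Start a walk at $Y_0=0$. Give the step $Y_{j+1}-Y_j=\Delta$ probability proportional to $m_{L-1-j}(Y_j,\Delta)$, and stop when $|Y_j|_\infty>R$. By assumption 1 and the symmetry of $\mathcal K$, the total drift over $T$ steps is $O(\sqrt T)$. The maximal Azuma inequality bounds the probability of stopping by $2d\,e^{-c\log^2T}\le T^{-2}$. Since $\sum_\Delta m_n\le1$, iterating (7) gives
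$$\Gamma_L(0)\le2e^{T\varepsilon}T^{-2}\le KT^{-2}.$$

*Evaluation.* Lemma 1(b) and $T\varepsilon\le MT^{-1/2}$ give
$$\sqrt{2U_L^\pm}=\big(1+O(T^{-1/2})\big)\Big((3\pi h_\pm)^{1/3}+O(h_\pm+T^{-1})\Big).$$
We also have
$$|h_\pm^{1/3}-\bar h^{1/3}|\le\omega^{2/3},\qquad h_\pm\le2\bar h+2\omega^2,\qquad T^{-1/2}\bar h^{1/3}\le T^{-1}+\bar h^{2/3}.$$
The claimed bound therefore holds with $t=\sqrt{2u_L(0)}$ in place of the angle. Finally, $\arccos(1-u_L(0))=t+O(t^3)$, and this error is absorbed. ∎

## Appendix B: Proof of the Scaling Law for Heterogeneous Inputs

Let $w_n$ be the convolution kernel of $P^n$. Let $D^j$ denote any product of $j$ coordinate differences.

**Lemma 3 (Standard heat-kernel estimates).** *For $0\le j\le3$ and $n\ge0$,*
$$\|D^jw_n\|_1\le K(n+1)^{-j/2},\qquad \|D^jw_n\|_2\le K(n+1)^{-j/2-d/4}.$$
*Moreover, $\|D_iw_n\|_\infty\le K(n+1)^{-(d+1)/2}$ and*
$$n^{1+d/2}\langle D_iw_n,D_{i'}w_n\rangle\ \to\ \frac{\delta_{ii'}}{2v(4\pi v)^{d/2}}.$$

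*Proof.* The kernel is a product over coordinates. Its one-dimensional symbol satisfies
$$\hat w(\tau)=1-v\tau^2/2+O(\tau^4),\qquad |\hat w(\tau)|\le e^{-c\tau^2},\qquad|\hat w'(\tau)|\le v|\tau|\quad\text{on }[-\pi,\pi].$$
For $f=D^jw_n$ in one dimension and $n\ge1$, Plancherel gives $\|f\|_2\le Kn^{-j/2-1/4}$ and $\|yf\|_2\le Kn^{-j/2+1/4}$. Cauchy–Schwarz with weight $1+y^2/n$ then gives $\|f\|_1\le Kn^{-j/2}$. Multiplying over coordinates proves the first two bounds. Fourier inversion gives the supremum bound.

By Plancherel, rescaling and dominated convergence, the last limit equals $(2\pi)^{-d}\int_{\mathbb R^d}\tau_i\tau_{i'}e^{-v|\tau|^2}d\tau$, which is the stated value. ∎

Call the energies *$\beta$-regular at depth $L$* if, for $L/2\le n\le L$ and $|y|_\infty\le L$,
$$A^{-1}\le a_n,b_n\le A,\qquad |D^ja_n|,\ |D^jb_n|\le\beta L^{-j/2}\quad(j=1,2,3).$$

**Lemma 4 (Regular energies).** *If the energies are $\beta$-regular at depth $L\ge2$ and $4/L\le\beta\le A$, then*
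$$\big|\theta_L-\kappa|\zeta_L-\zeta'_L|^{2/3}\big|\le K\sqrt{\beta/L}\,\log L .$$

*Proof.* We may assume $L$ is large. Let $3\le T\le L/2$, and take $R,Q$ as in Lemma 2. Since $\mathcal K$ is symmetric, $P-I$ is a finite linear combination of translated second differences. Hence one layer changes $a_n$ by $O(\beta/L)$ and $Da_n$ by $O(\beta L^{-3/2})$. Using $T/\sqrt L\le R$, we obtain on $Q$
$$a_n(y)=a_L(0)+O(\beta R/\sqrt L),\qquad Da_n(y)=Da_L(0)+O(\beta R/L).\tag{8}$$
Also $a_n(y+\Delta)-Pa_n(y)=\Delta\cdot Da_n(y)+O(\beta/L)$. Therefore
$$\alpha_\Delta=1+\Delta\cdot\zeta_L+O(\beta R/L),\qquad|\alpha_\Delta-1|\le K\beta/\sqrt L.\tag{9}$$
It follows that $\sqrt{\alpha_\Delta}=1+\frac12\Delta\cdot\zeta_L+O(\beta R/L)$, and likewise for $\alpha'$. Formula (3) and the triangle inequality in $\ell^2(\mathcal K)$ give
$$\sqrt{h_n(y)}=\sqrt{\bar h}+O(\beta R/L),\qquad \bar h=\frac v8|\zeta_L-\zeta'_L|^2\le K\beta^2/L .$$
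Assumption 1 of Lemma 2 follows from (9). Apply that lemma to (2) with $\varepsilon=0$, $\omega=K\beta R/L$ and $T=\lfloor\sqrt{L/\beta}\rfloor\le L/2$. Each error term is $O(\sqrt{\beta/L}\log L)$, and $(3\pi\bar h)^{1/3}=\kappa|\zeta_L-\zeta_L'|^{2/3}$. ∎

**Proof of Theorem 1.** By the $\ell^1$ bounds of Lemma 3, the energies are $\beta$-regular with $\beta$ a constant. After enlarging $A$, Lemma 4 gives the formula. Since $|\zeta_L|+|\zeta_L'|\le KL^{-1/2}$, we get $\theta_L\le KL^{-1/3}$.

For sharpness, take the edge of Section 4 with $a_\pm\in[A^{-1},A]$ and $p=0$. Then $\zeta'_L=0$, $a_L(0)\to(a_++a_-)/2$, and $D_ia_L=0$ for $i\ne1$. The difference $D_1a_L(0)$ is $a_+-a_-$ times the $L$-step return probability of the one-dimensional walk. By Fourier inversion, this probability is asymptotic to $(2\pi vL)^{-1/2}$. Thus $|\zeta_L|^2\sim2\varrho^2/(\pi vL)$, which gives (5). ∎

## Appendix C: Proof of the Scaling Law for Random Inputs

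**Concentration.** Let $X$ be a centered stationary field with finite-range dependence and all moments. Split $\mathbb Z^d$ into finitely many classes, on each of which the variables are independent. The Marcinkiewicz–Zygmund inequality then gives
$$\Big\|\sum_yf(y)X_y\Big\|_{L^q}\le K_q\|f\|_2\qquad(q\ge2).$$
Fix $\eta=1/100$. By Markov's inequality, polynomially many such sums are simultaneously at most $L^{\eta/2}\|f\|_2$ in absolute value, with probability tending to one. We combine this with the $\ell^2$ bounds of Lemma 3.

**Proof of Theorem 2(a).** With probability tending to one, $a_L(0)$ and $b_L(0)$ equal $\mu+o(1)$, and the energies are $\beta$-regular with $\beta=L^{-d/4+\eta}$ and $A=2\max(\mu,1/\mu)$. Lemma 4 gives
$$\theta_L=\kappa|\zeta_L-\zeta_L'|^{2/3}+O\big(L^{-(d+4)/8+\eta/2}\log L\big).$$
The error is $o(L^{-(d+2)/6})$, because $\frac{d+4}8-\frac{d+2}6=\frac{4-d}{24}\ge\frac1{24}$.

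The vectors $Da_L(0)$ and $Db_L(0)$ are independent weighted sums of centered i.i.d. variables. By Lemma 3, the largest weight is negligible relative to the $\ell^2$ norm. The Lindeberg theorem gives
$$L^{(d+2)/4}(\zeta_L-\zeta'_L)\ \Longrightarrow\ \mathcal N\Big(0,\frac{\nu^2}{v(4\pi v)^{d/2}}I_d\Big).$$
Multiplying the squared norm by $\kappa^3=3\pi v/8$ proves (a). ∎

**Proof of Theorem 2(b),(c).**

*Lower bound.* Every iterate $G$ of $g$ is concave and nondecreasing, with $G(0)=0$. Jensen's inequality applied to (2) gives
$$r_{j+1}G(u_{j+1})\ge P\big[r_j\,G(g(u_j))\big].$$
Iterating and using concavity once more,
$$r_nu_n\ge P^{n-1}\big[r_1g^{n-1}(u_1)\big]\ge\tfrac12\,g^{n-1}(2)\,P^{n-1}[r_1u_1].$$
The field $r_1u_1$ is stationary, has finite-range dependence and has all moments. It is at least $\sqrt{Pa_0\,Pb_0}-P\sqrt{a_0b_0}$. This has positive mean, by the equality case of Cauchy–Schwarz and $\nu>0$.

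Take $n=\lfloor\sqrt L\rfloor$. Concentration and Lemma 1(a) give $u_n(y)\ge c/L$ for all $|y|_\infty\le sL$, with probability tending to one. Since $g\le1$, identity (2) also gives $u_{j+1}(y)\ge\min_\Delta g(u_j(y+\Delta))$. On this event,
$$u_L(0)\ge g^{L-n}(c/L)=\big(\tfrac92\pi^2+o(1)\big)L^{-2}.\tag{10}$$

*Upper bound by a mean budget.* Define $\bar u_n=\mathbb E[r_nu_n]/\mu$ and $\rho_n=\mathbb E[r_n]/\mu$. Since $Pr_n\le r_{n+1}$ and $r_n\le(a_n+b_n)/2$, the sequence $\rho_n$ is nondecreasing and at most $1$. Multiply (2) by $r_{n+1}$ and take expectations. Stationarity and Jensen's inequality yield
$$\bar u_{n+1}=\rho_{n+1}-\rho_n+\mathbb E[r_ng(u_n)]/\mu\ \le\ \rho_{n+1}-\rho_n+g(\bar u_n).$$
Because $g$ is nondecreasing and 1-Lipschitz, induction gives
$$\bar u_L\le g^{L-n}(2)+1-\rho_n\qquad(1\le n\le L).$$
The arithmetic mean energy is conserved, so
$$1-\rho_n=\frac{\mathbb E(\sqrt{a_n}-\sqrt{b_n})^2}{2\mu}=\frac{\operatorname{Var}\sqrt{a_n}}{\mu}\le\frac{\operatorname{Var}a_n}{\mu^2}\le Kn^{-d/2}.$$
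Take $n=\lfloor\delta L\rfloor$ with $0<\delta<1$.

If $d=4$, then $\bar u_L=O(L^{-2})$. Since $r_L(0)\to\mu$ in probability, this and (10) prove (b).

If $d\ge5$, letting $L\to\infty$ and then $\delta\to0$ gives $\limsup L^2\bar u_L\le\frac92\pi^2$. By (10), the nonnegative variable $L^2r_L(0)u_L(0)/\mu$ is at least $\frac92\pi^2-o(1)$ with probability tending to one. Its mean is $L^2\bar u_L$, so it converges to $\frac92\pi^2$ in probability. This proves (c). ∎

**Proof of the corollary.** Let $\gamma=(d+2)/6\le5/6$ and $T=\lfloor L^{9/10}\rfloor$. Take $R,Q$ as in Lemma 2. With probability tending to one, the regularity used in part (a) holds around every base point $(n,y)$ with $L/2\le n\le L$ and $|y|_\infty\le sL$. Moreover, $r_n(y)=\mu+o(1)$ uniformly there.

By (8), the scores on $Q$ differ from those at $(L,0)$ by $O(\beta R/L)=o(L^{-3\gamma/2})$. Applying Lemma 4 at each base point gives $\theta_n(y)=\theta_L+o(L^{-\gamma})$ on $Q$. The limit of $L^\gamma\theta_L$ is almost surely positive. Hence, in probability and uniformly on $Q$,
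$$\theta_n(y)/\theta_L\to1,\qquad\Sigma_n(y)\to\mu .$$

Let $Y_j$ be a walk from $0$ with uniform steps in $\mathcal K$, and put $\Pi_j=\prod_{i=1}^j(1-\theta_{L-i}(Y_i)/\pi)$. Unrolling (4) gives
$$\Theta_L(0)=\mathbb E_Y\Big[\sum_{j=0}^{T-1}\Sigma_{L-j}(Y_j)\,\Pi_j+\Theta_{L-T}(Y_T)\,\Pi_T\Big].$$
Induction gives $|\Theta_n|\le nr_n$. Paths leaving $\{|y|_\infty\le R\}$ therefore contribute $O(LT^{-2})=o(1)$. On the remaining paths, the last term is $O(Le^{-T\theta_L/(2\pi)})$, which tends to zero in probability. Comparison with geometric series shows that the sum is $(1+o(1))\pi\mu/\theta_L$ in probability. ∎

## Appendix D: Proof of the Finite-Width Corrections

Suppose the input energies lie in $[A^{-1},A]$ and are $\beta$-regular at depth $L$, with $4/L\le\beta\le A$. We prove that, with probability at least $1-1/L$,
$$\big|\hat\theta_L-\kappa|\zeta_L-\zeta'_L|^{2/3}\big|\le K\big(\sqrt{\beta/L}+C^{-1/3}\big)\log L.\tag{11}$$
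Taking $\beta$ constant gives the first claim of Theorem 3. Conditioning on the inputs and taking $\beta=L^{-d/4+\eta}$, as in Appendix C, gives the second.

Put $q=\lceil\log L\rceil$ and $\varepsilon_0=C^{-1/2}\log^{3/2}L\le L^{-1/2}$.

**Layerwise conditional expectations.** Let $\tilde a_0=a_0$ and
$$\tilde a_n(y)=\frac2C\sum_j\sigma\big(z^{(n)}_{j,p+y}(x)\big)^2.$$
Define $\tilde b_n$ likewise. Given the earlier layers, the channels of $z^{(n)}(x)$ are i.i.d. centered Gaussian fields with variance $P\tilde a_{n-1}$. Hence
$$\tilde a_n=(1+Z_n)\,P\tilde a_{n-1},$$
where $Z_n(y)$ is conditionally an average of $C$ independent copies of $2\sigma(G)^2-1$, with $G\sim\mathcal N(0,1)$. Set $Z_n=0$ where the variance vanishes. This variable is conditionally centered. By Bernstein's inequality, its conditional $L^q$ norm is at most $K\sqrt{q/C}$.

Unrolling gives
$$\tilde a_n-a_n=\sum_{i=1}^nP^{n-i}\big[Z_i\,P\tilde a_{i-1}\big].\tag{12}$$
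At each fixed $(n,y)$, the summands are martingale differences. We use the inequality of Rio (2009): for $q>2$ and a martingale $(S_i)$ in $L^q$,
$$\|S_n\|_{L^q}^2\le\|S_0\|_{L^q}^2+(q-1)\sum_{i=1}^n\|S_i-S_{i-1}\|_{L^q}^2 .$$
For $H_n=\sup_y\|\tilde a_n(y)\|_{L^q}$, it gives $H_n^2\le A^2+Kq^2C^{-1}\sum_{i<n}H_i^2$. By Gronwall's inequality, $H_n\le K$ for $n\le L$.

Apply the martingale inequality again to (12) and to its spatial differences. Since $\|Dw_{n-i}\|_1^2\le K/(n-i+1)$, we get
$$\|\tilde a_n(y)-a_n(y)\|_{L^q}\le Kq\sqrt{L/C},\qquad\|D(\tilde a_n-a_n)(y)\|_{L^q}\le Kq\sqrt{(\log L)/C}.$$
Markov's inequality gives $\mathbb P(|X|>e^t\|X\|_{L^q})\le L^{-t}$. Take $t$ to be a large constant and use a union bound. With probability at least $1-1/(2L)$, for all $n\le L$ and $|y|_\infty\le L$,
$$|\tilde a_n-a_n|\le K\varepsilon_0\sqrt{L/\log L}=o(1),\qquad|D(\tilde a_n-a_n)|\le K\varepsilon_0,$$
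and the same holds for $\tilde b_n$.

Define $\tilde\alpha,\tilde\alpha'$ from $\tilde a_n,\tilde b_n$ as in Subsection 3.2. Write $\alpha_\Delta-1=(a_n(y+\Delta)-Pa_n(y))/Pa_n(y)$. For $n\ge L/2$, the numerator is $O(L^{-1/2})$ and is perturbed by $O(\varepsilon_0)$. The denominator stays bounded below and is perturbed by $O(\varepsilon_0\sqrt L)$. So on $Q$, for any $T\le L/2$,
$$\tilde\alpha_\Delta=\alpha_\Delta+O(\varepsilon_0),\qquad\tilde\alpha'_\Delta=\alpha'_\Delta+O(\varepsilon_0).\tag{13}$$

**Relative concentration of angles.** For the rest of this appendix, let $1-u_n(y)$ be the conditional correlation of the two pre-activations given the earlier layers. Let $1-\tilde u_n(y)$ be the cosine between the two post-activation vectors. The recursion of Lemma 2 then holds exactly, with $m_n,h_n$ computed from $\tilde\alpha,\tilde\alpha'$ by (3).

Fix a site with positive conditional variances, and write $u,\tilde u$ for the values there. Let $G_j,G'_j$ be the standardized pre-activations, and put $X_j=\sqrt2\sigma(G_j)$ and $X_j'=\sqrt2\sigma(G_j')$. With $\|\cdot\|$ the root mean square over channels,
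$$2\|X\|\,\|X'\|\,\tilde u=\|X-X'\|^2-(\|X\|-\|X'\|)^2 .$$
Because $\sigma$ is 1-Lipschitz, the following hold conditionally on the earlier layers:

- $(X_j-X'_j)^2$ has mean $2g(u)$ and subexponential norm $O(u)$;
- $X_j^2-X_j'^2$ has mean $0$ and subexponential norm $O(\sqrt u)$;
- $X_j^2$ and $X_j'^2$ have mean $1$ and subexponential norm $O(1)$.

By Bernstein's inequality, each channel average lies within $K\varepsilon_0$ times this norm bound of its mean. This holds simultaneously for $n\le L$ and $|y|_\infty\le L$, with probability at least $1-1/(2L)$. Since $g(u)\ge u/2$, we conclude that
$$\tilde u_n=(1+O(\varepsilon_0))\,g(u_n).\tag{14}$$

**Conclusion.** By (9), (13) and (14), Lemma 2 applies with $\bar h$ as in Lemma 4 and
$$T=\big\lfloor\min\{\sqrt{L/\beta},\ \varepsilon_0^{-2/3}\}\big\rfloor,\qquad\omega=K(\beta R/L+\varepsilon_0),\qquad\varepsilon=K\varepsilon_0 .$$
Since $\varepsilon_0^{2/3}=C^{-1/3}\log L$, it gives (11) for $\vartheta=\arccos(1-u_L(0))$ in place of $\hat\theta_L$. By (14), $\hat\theta_L=\vartheta+O(\varepsilon_0\vartheta+\vartheta^2)$. This error is absorbed because $\bar h^{2/3}\le K\sqrt{\beta/L}$. ∎

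## Appendix E: Proof of the Scaling Law for Zero Padding

Now $a_n$ is supported on $\Lambda-p$ and $b_n$ on $\Lambda-p'$. For $n\ge N$, both are positive throughout these boxes. Identities (2) and (3) hold on
$$\Omega=(\Lambda-p)\cap(\Lambda-p'),$$
with $m_n(y,\Delta)=0$ when $y+\Delta\notin\Omega$.

**Proof of Theorem 4(a).** The restriction of $P$ to $\Lambda$ is symmetric and primitive. Let $\lambda$ be its Perron eigenvalue and $\phi>0$ its unit eigenvector, extended by zero. For every nonzero input,
$$\alpha_\Delta\ \to\ \frac{\phi(p+y+\Delta)}{\lambda\,\phi(p+y)},$$
and similarly for $\alpha'$. Thus $h_n$ and $m_n$ converge to limits $h_\infty$ and $m_\infty$ that do not depend on the inputs.

Let $\mathcal G$ be the right side of (2) with these limiting coefficients. It maps $[0,2]^\Omega$ continuously into itself, so it has a fixed point $u_\infty$. By (6),
$$\|u_{n+1}-u_\infty\|_\infty\le g\big(\|u_n-u_\infty\|_\infty\big)+o(1).$$
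The limit superior $t$ of these distances satisfies $t\le g(t)$, so $t=0$. This proves convergence to an input-independent limit.

If $p=p'$, then $h_\infty=0$, and the fixed point is $0$. Otherwise we may assume $p_1<p'_1$. Suppose $u_\infty(0)=0$. The fixed-point equation passes each zero to all its neighbors in the box $\Omega$. Hence $u_\infty\equiv0$, which forces $h_\infty\equiv0$. But at $y=(1-p_1)\mathbf e_1\in\Omega$, the offset $\Delta=-\mathbf e_1$ has limiting values $\alpha_\Delta=0<\alpha'_\Delta$. So $h_\infty(y)>0$ by (3), a contradiction. ∎

**Proof of Theorem 4(b).** We may assume $N$ is large, and by (a) it suffices to treat finite $L$. For $s=1$, the eigenvectors of the restricted operator are $\prod_i\sin(j_i\varpi y_i)$, with $1\le j_i\le N$. Their eigenvalues are $\prod_i\frac13(1+2\cos j_i\varpi)$. Therefore
$$\phi(y)\propto\prod_i\sin(\varpi y_i),\qquad\min_\Lambda\phi\ge cN^{-3d/2},\qquad\lambda=1-O(N^{-2}).$$
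Every other eigenvalue has modulus at most $\lambda(1-cN^{-2})$.

Since $a_0\ge0$, its coefficient $c_x$ along $\phi(p+\cdot)$ is at least $(\min_\Lambda\phi)\|a_0\|_2$. The spectral decomposition gives, uniformly over nonzero inputs,
$$a_n(y)=c_x\lambda^n\phi(p+y)\big(1+O(N^{3d}e^{-cn/N^2})\big).$$
For $n\ge L/2$ and $K_0$ large, the relative error is $O(N^{-2})$.

Take $T=N$ in Lemma 2. The sites involved stay at distance at least $\delta N/2$ from the border. On $Q$,
$$\begin{aligned}\alpha_\Delta&=\lambda^{-1}\prod_i\Big(\cos\varpi\Delta_i+\cot\big(\varpi(p_i+y_i)\big)\sin\varpi\Delta_i\Big)+O(N^{-2})\\&=1+\varpi\,\Delta\cdot\cot(\varpi p)+O(R/N^2).\end{aligned}$$
The same holds for $\alpha'$ with $p'$. Expanding square roots as in Lemma 4 verifies the assumptions of Lemma 2 with
$$\bar h=\frac v8\,\varpi^2\,|\cot(\varpi p)-\cot(\varpi p')|^2,\qquad\omega=KN^{-3/2}\log N,\qquad\varepsilon=0.$$
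The resulting error is $O(N^{-1}\log N)$. Since $v=2/3$, we have $\kappa\pi^{2/3}=\pi/4^{1/3}$, which is the stated constant. ∎

**Proof of Theorem 4(c).** The field $X_N$ is centered Gaussian. Apply (b) with $x'=x$, $p=\lceil N\xi\rceil$ and $p'=\lceil N\xi'\rceil$. Then
$$N^{4/3}\,\mathbb E\big(X_N(\xi)-X_N(\xi')\big)^2=2N^{4/3}(1-\cos\theta_L)\ \to\ \frac{\pi^2}{4^{2/3}}\,|\cot\pi\xi-\cot\pi\xi'|^{4/3}.$$
Since $\cot\pi\xi_0=0$, polarization shows that the covariances of $N^{2/3}(X_N(\xi)-X_N(\xi_0))$ converge to those of $\pi4^{-1/3}B(\cot\pi\xi)$. For centered Gaussian vectors, this implies convergence in distribution. ∎
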